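# Rounds versus Runs: Nearly Sharp Query Bounds for Steering Cimmino-type Algorithms to Minimal ℓ₁-norm Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cimmino Extended algorithm converges to the least squares solution nearest to its starting point. Petra, Popa and Schnörr asked how to choose this point so that the limit has minimal $\ell_1$-norm. We study rules that access a matrix with $n$ columns through $q$ matrix-vector products or complete runs of the algorithm, arranged in $r$ parallel rounds; all other computation is free. In the first part we show that, for $q$ at most a small constant times $n$, every deterministic rule leaves a relative $\ell_1$-excess of order at least $\sqrt n/r^{3/2}$ in the worst case. In the second part we prove, in the same range, a lower bound of order $\sqrt n/(r\sqrt q)$ for randomized rules. Both bounds hold for unions of two orthonormal bases. In the third part we attain the first bound up to a constant, with one run per round, and the second up to a factor $O(\ln n)$. Thus, in this range, parallel runs improve the worst-case order only if they are randomized.

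**Keywords:** Cimmino Extended algorithm, starting point, basis pursuit, parallel query complexity, random orthogonal matrices

**MS Classification:** 65F10, 65Y05, 68Q17, 90C25

## 1 Introduction

Image reconstruction from few projections leads to least squares problems

$$\min \|Ax-b\|,\qquad A\in\mathbb R^{m\times n}, \tag{1}$$

whose solution set $LSS(A,b)$ has large dimension. For sparse images one looks for a solution attaining

$$\nu:=\min\{\|x\|_1 : x\in LSS(A,b)\}. \tag{2}$$

Petra, Popa and Schnörr [18] showed that their *Cimmino Extended* (CE) algorithm reaches every element of $LSS(A,b)$ from a suitable starting point $x^0$. Having observed that constraints slow the iteration down, they asked in [18, Section 6.3] how to choose $x^0$ so as to obtain a solution of (2) directly. Their main reason for using Cimmino's method is its suitability for parallel computers.

A solution of (2) is itself such a starting point, so the question concerns the cost of finding one. We allow $q$ preliminary queries in $r$ parallel rounds, where a query is a matrix-vector product or even a complete run of CE. Let $(1+\varepsilon)\nu$ be the $\ell_1$-norm of the limit from the chosen $x^0$. For even $n$ and $1\le r\le q\le cn$ we prove that the best worst-case value of $\varepsilon$ satisfies

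$$c\,\frac{\sqrt n}{r^{3/2}}\le\varepsilon\le C\,\frac{\sqrt n}{r^{3/2}}\qquad\text{for deterministic rules,} \tag{3}$$

$$c\,\frac{\sqrt n}{r\sqrt q}\le\varepsilon\le C\,\frac{\sqrt n\,\ln n}{r\sqrt q}\qquad\text{for randomized rules (success probability }0.9). \tag{4}$$

The bounds (3) do not depend on $q$. For example, with $\lfloor cn\rfloor$ queries a deterministic rule needs order $n^{1/3}$ rounds to reach $\varepsilon=1$, whereas a randomized rule needs $O(\ln n)$. By (4), $p$ randomized runs per round divide the number of rounds by $p^{1/3}$, up to a logarithmic factor.

The closest earlier results count queries without regard to rounds. Ouyang [17] minimizes convex quadratics over the $\ell_1$-ball at the rate $O(q^{-3})$; see also Loginov et al. [12], who include a matching lower bound. For matrix games, accuracy $\epsilon$ takes about $\epsilon^{-2/3}$ products, by the algorithm of Karmarkar, O'Carroll and Sidford [8] and the deterministic lower bound of Kornowski and Shamir [11]. Wu and Fang [22] prove randomized lower bounds for such games by a reduction from linear systems, a pattern that we also follow. These works already exhibit the exponent $3/2$ that appears in (3) and (4) when $r=q$. Our contribution is the dependence on $r$ and $q$ separately, together with the gap between (3) and (4).

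Parallel algorithms for the related hard-margin classification problem are given in [9]. Parallel lower bounds for general convex functions appear in [14, 6], but their hard functions are not least squares objectives. Reweighted least squares methods for (2), such as [7], change the norm on the unknowns between solves. That is a stronger kind of query, which our lower bounds do not cover.

Section 2 fixes the model. The lower bounds in (3) and (4) are proved in Sections 3 and 4. The second rests on a seminorm attached to a partly revealed random orthogonal matrix, on which a whole batch of products acts, for any fixed vector, like a single product. Section 5 contains the upper bounds.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_i$ for the coordinate vectors, $\mathcal N(M)$ and $\mathcal R(M)$ for the null space and range of $M$, and $P_V$ for the orthogonal projector onto $V$. The element of $LSS(A,b)$ of minimal Euclidean norm is $x_{LS}$. The letters $c$ and $C$ denote positive absolute constants, which may change between occurrences.

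## 2 The choice of the starting point revisited

Throughout, $A$ has rank at least two and no zero row or column, and $x_{LS}\neq0$. We use the following result.

**Theorem 1** [18, Theorem 3] *For every $x^0\in\mathbb R^n$, the CE algorithm converges to*

$$\mathrm{CE}(x^0):=P_{\mathcal N(A)}x^0+x_{LS}. \tag{5}$$

For a consistent system, Cimmino's original algorithm has the same limit [18, Theorem 2]. The weights of the algorithms do not enter (5).

A *query* returns either a product with $A$ or $A^T$, or the limit of CE for a chosen starting point and right-hand side. For $1\le r\le q$, an *$(r,q)$-rule* is given $m$, $n$, $b$ and the norms of the rows and columns of $A$. It asks at most $q$ queries in at most $r$ rounds, and the queries of a round depend only on the answers from earlier rounds. It then outputs $x^0$. Computation between rounds is exact and free. A randomized rule may also use a random seed, and all its choices are measurable. The *excess* of the output is

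$$\varepsilon:=\|\mathrm{CE}(x^0)\|_1/\nu-1 .$$

Our examples have even $n$ and the form

$$A=[\,I\;\;U\,],\qquad U\in\mathbb R^{n/2\times n/2}\text{ symmetric and orthogonal.} \tag{6}$$

Here $AA^T=2I$ and all columns have norm one. Thus every right-hand side is consistent, $A$ is perfectly conditioned, and the row and column norms reveal nothing about $U$.

We build these examples from a simpler system. Let $\Pi$ be an orthogonal projector on $\mathbb R^{n_1}\times\mathbb R^{n_2}$, let $u\in\mathcal R(\Pi)$, and consider

$$\Pi(y,w)=u. \tag{7}$$

**Lemma 1** *Let $n=4n_1+2n_2$ and $L>0$. To each system (7) one can associate a problem $(A,b)$ of the form (6) with the following properties.*

*(i) Given $u$ and $L$, any $(r,q)$-rule and the final run from its output can be simulated by at most $2q+2$ products with $\Pi$ in $r+1$ rounds. The simulation yields a solution $(y,w)$ of (7).*

*(ii) If (7) has a solution $(y^*,0)$ with $\sqrt2\|y^*\|_1\le L$, then the excess of the rule is at least $\|w\|_1/L$.*

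*Proof.* Write $\xi\in\mathbb R^{n/2}$ as $(\xi^+,\xi^-,w)$, with blocks of lengths $n_1,n_1,n_2$. Put

$$E\xi=\Big(\frac{\xi^+-\xi^-}{\sqrt2},\,w\Big),\qquad g=\frac{(\mathbf 1,\mathbf 1,0)}{\sqrt{2n_1}} .$$

Since $EE^T=I$ and $Eg=0$, the matrix $\hat\Pi=E^T\Pi E+gg^T$ is an orthogonal projector. With $\hat u=E^Tu+Lg/\sqrt{2n_1}$, the equation $\hat\Pi\xi=\hat u$ says that $E\xi$ solves (7) and $\sum_i(\xi_i^++\xi_i^-)=L$. Take $U=2\hat\Pi-I$ and $b=2\hat u$.

(i) A product with $A$ or $A^T$ needs one product with $U$, hence one with $\Pi$. The limit from $(x_1,x_2)$ for a right-hand side $b'$ is

$$\tfrac12\big(x_1+b'-Ux_2,\;\,x_2+U(b'-x_1)\big),$$

which needs two simultaneous products. Now let $x=(x_1,x_2)$ be any solution of $Ax=b$, in particular the final limit. Multiplying $x_1+Ux_2=2\hat u$ by $\hat\Pi$ shows that $\xi=(x_1+x_2)/2$ satisfies $\hat\Pi\xi=\hat u$. The simulation returns $(y,w)=E\xi$.

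(ii) Every solution $x$ satisfies $\|x\|_1\ge2\|\xi\|_1\ge2(L+\|w\|_1)$. Conversely, let $\xi^\pm$ be $\sqrt2$ times the positive and negative parts of $y^*$, and add a common nonnegative constant to their entries to make the total $L$. Then $\xi=(\xi^+,\xi^-,0)$ gives a solution $(\xi,\xi)$ of $\ell_1$-norm $2L$. Hence $\nu=2L$, and the claim follows. □

## 3 Deterministic starting rules

We use a chain of equations that is revealed one link per round, as in the resisting oracles of [15]. Two additional properties are needed. The solution must have small $\ell_1$-norm although the links avoid subspaces of dimension proportional to $n$. Also, an unfinished chain must be expensive in the $\ell_1$-norm. The next lemma provides both. Its second part freezes large coordinates, a device familiar from discrepancy theory [2].

**Lemma 2** *Let $2\le k\le3q$ and $D\ge100q$. Subspaces $W_0,\dots,W_k\subset\mathbb R^D$ of dimension at most $5q$ are presented one at a time. Each of the following can be achieved by choosing the $j$-th vector as soon as $W_j$ is presented.*

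*(i) There are orthonormal vectors $f_j\perp W_j$ and, at the end, a vector $y^*$ with $\langle f_j,y^*\rangle=1$ for all $j$ and $\|y^*\|_1\le(2+\sqrt2)(k+1)$.*

*(ii) There are orthonormal vectors $g_j\perp W_j$ with $\|g_0+\dots+g_k\|_\infty\le3\sqrt{k/D}$.*

*Proof.* (i) Along with $f_j$ we choose an index $i_j$. Put

$$F_j=\operatorname{span}\{f_l:l<j\},\qquad Z_j=W_j+F_j+\operatorname{span}\{e_{i_l}:l<j\}.$$

Then $\dim F_j\le k$ and $\dim Z_j\le11q\le D/8$. For every subspace $V$ we have $\sum_i\|P_Ve_i\|^2=\dim V$. So at most $D/4$ indices have $\|P_{Z_j}e_i\|^2>1/2$, and at most $D/2$ have $\|P_{F_j}e_i\|^2>2k/D$. Choose $i_j$ outside both sets, and put

$$c_j=\|P_{Z_j^\perp}e_{i_j}\|^{-1}\le\sqrt2,\qquad v_j=c_jP_{F_j}e_{i_j}.$$

Thus $\|v_j\|^2\le4k/D$. Choose a sign $\sigma_j$ with $\langle\sigma_jv_j,\sum_{l<j}\sigma_lv_l\rangle\le0$, and define

$$f_j=\sigma_jc_jP_{Z_j^\perp}e_{i_j},\qquad y_j=\sigma_j(c_je_{i_j}-v_j).$$

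The $f_j$ are orthonormal and $f_j\perp W_j$. For $l<j$ we have $\langle f_l,y_j\rangle=0$ because $y_j\perp F_j$. For $l>j$ the same holds because $y_j\in Z_l$. Finally, $\langle f_j,y_j\rangle=1$. Hence $y^*=\sum_jy_j$ has the required inner products.

The choice of signs gives $\|\sum_j\sigma_jv_j\|^2\le4k(k+1)/D$. Therefore

$$\|y^*\|_1\le\sqrt2(k+1)+\sqrt D\,\Big\|\sum_j\sigma_jv_j\Big\|\le(2+\sqrt2)(k+1).$$

(ii) The sum $\sum_{l<j}g_l$ has squared norm at most $k$. So at most $D/4$ of its coordinates have modulus at least $2\sqrt{k/D}$. Consider the vectors that vanish on these coordinates and are orthogonal to $W_j$ and to all earlier $g_l$. They form a subspace of dimension at least $3D/4-8q\ge D/2$.

A vertex of the intersection of this subspace with $[-1,1]^D$ has at least $D/2$ coordinates equal to $\pm1$. Let $g_j$ be such a vertex, normalized, so that $\|g_j\|_\infty\le\sqrt{2/D}$. A coordinate of the sum changes only while its modulus is below $2\sqrt{k/D}$. Its modulus therefore never exceeds $2\sqrt{k/D}+\sqrt{2/D}\le3\sqrt{k/D}$. □

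**Theorem 2** *Let $n$ be even and $1\le r\le q\le n/600$. For every deterministic $(r,q)$-rule there is a problem of the form (6) on which*

$$\varepsilon\ge\frac{\sqrt n}{600\,r^{3/2}} .$$

*Proof.* Put $n_1=\lfloor n/6\rfloor$, $n_2=n/2-2n_1$, $k=r+2$ and $L=5(k+1)$. Then $n_1,n_2\ge100q$, $n_2\ge n/6$, $k\le3r$ and $L\le20r$.

We play against the simulation of Lemma 1, and regard its output $(y,w)$ as one more query, asked in round $k$. This gives at most $2q+3\le5q$ query vectors in $\mathbb R^{n_1}\times\mathbb R^{n_2}$.

Choose $f_0,g_0$ by Lemma 2 before the first round, with $W_0=\{0\}$. When the queries of round $j$ arrive, choose $f_j\in\mathbb R^{n_1}$ by Lemma 2(i), orthogonal to the first components of all queries so far. Choose $g_j\in\mathbb R^{n_2}$ by Lemma 2(ii), orthogonal to their second components. The vectors

$$p_0=\frac{(f_0,g_0)}{\sqrt2},\qquad p_j=\frac{(f_j-f_{j-1},\;g_j+g_{j-1})}{2}\quad(1\le j\le k)$$

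are orthonormal. Set $\Pi=\sum_{j=0}^kp_jp_j^T$ and $u=p_0/\sqrt2$.

The vector $u$ is known at the outset. A query $v$ of round $j$ is orthogonal to every $p_l$ with $l>j$. Hence $\Pi v=\sum_{l\le j}\langle p_l,v\rangle p_l$ can be returned in round $j$, and all answers agree with the final $\Pi$.

The vector $y^*$ of Lemma 2 gives a solution $(y^*,0)$ of (7) with $\sqrt2\|y^*\|_1\le L$. For the output $(y,w)$, write $\varphi_j=\langle f_j,y\rangle$ and $\chi_j=\langle g_j,w\rangle$. System (7) reads

$$\varphi_0+\chi_0=1,\qquad\varphi_j-\varphi_{j-1}+\chi_j+\chi_{j-1}=0\quad(1\le j\le k).$$

By construction $\varphi_k=\chi_k=0$. Adding the equations gives $\langle g_0+\dots+g_k,w\rangle=1/2$, so $\|w\|_1\ge\frac16\sqrt{n_2/k}$. Lemma 1 now yields

$$\varepsilon\ge\frac1{120\,r}\sqrt{\frac n{18\,r}}\ge\frac{\sqrt n}{600\,r^{3/2}}.\qquad\square$$

## 4 Randomized starting rules

The preceding adversary needs to know the queries. Against randomized rules we use a matrix $Q$ that is Haar distributed on the orthogonal group $O(d)$.

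A *batch* is a set of simultaneous products, all with $Q$ or all with $Q^T$. Consider a deterministic algorithm that asks batches adaptively. At any time, let $V$ be the span of the vectors $v$ for which $Qv$ was asked and of the answers to the products with $Q^T$. Thus $Q$ is known on $V$.

We use a standard property of Haar measure: given its restriction to a fixed subspace, a uniformly random isometry is uniformly random on the orthogonal complement ([13, Chapter 1], [20, Lemma 3]). By induction over the products, conditionally on the past, $Q|_{V^\perp}$ is a uniformly random isometry onto $(QV)^\perp$; compare [4, Theorem 3.1].

Call $V$ *admissible* if it contains no nonzero fixed vector of $Q$. Since $\langle y,(I-Q)y\rangle=\frac12\|(I-Q)y\|^2$, an admissible $V$ satisfies

$$\mathbb R^d=V^\perp\oplus(I-Q)V .$$

Let $S_V$ be the oblique projector onto $V^\perp$ along $(I-Q)V$, and define the seminorm

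$$|x|_V:=\|S_Vx\| .$$

For admissible $V\subset V'$ we have $S_{V'}S_V=S_{V'}$.

**Lemma 3** *For admissible $V$, the map $S_V$ is an isometry from $(QV)^\perp$ onto $V^\perp$. The seminorm $|\cdot|_V$ is unchanged when the pair $(Q,V)$ is replaced by $(Q^T,QV)$.*

*Proof.* Let $x\perp QV$ and write $S_Vx=x-(I-Q)y$ with $y\in V$. Both sides of $S_Vx+y=x+Qy$ are orthogonal sums, and $\|Qy\|=\|y\|$. Hence $\|S_Vx\|=\|x\|$. The two spaces have equal dimension, so the isometry is onto.

The pair $(Q^T,QV)$ is also admissible. Its projector $\tilde S$ maps onto $(QV)^\perp$ along $(I-Q^T)QV=(I-Q)V$. Thus $\|S_Vx\|=\|S_V\tilde Sx\|=\|\tilde Sx\|$ for all $x$. □

The next estimate does not depend on the size of the batch.

**Lemma 4** *Let $d\ge100$, and suppose that at most $d/2$ products are asked in total. Then all explored subspaces are almost surely admissible. If a batch enlarges $V$ to $V'$, then for every fixed $x\in\mathbb R^d$, conditionally on the past,*

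$$\mathbb E|x|_{V'}^2\ge|x|_V^2,\qquad\mathbb E|x|_{V'}^4\le\Big(1+\frac{20}d\Big)|x|_V^4. \tag{8}$$

*Proof.* By the symmetry in Lemma 3 it suffices to treat products with $Q$.

First consider one product. Suppose that $Q$ has been revealed on an admissible $V''$, and let $V'=V''\oplus\mathbb Rv$ with a unit vector $v\perp V''$. Then $Qv$ is uniform on the unit sphere of $(QV'')^\perp$. By Lemma 3, $\xi=S_{V''}Qv$ is uniform on the unit sphere of $(V'')^\perp$.

If $V'$ is not admissible, then $(I-Q)v\in(I-Q)V''$, and so $\xi=v$. This has probability zero, which proves the first assertion by induction.

Write $\xi=tv+\xi'$ with $\xi'\perp V'$. Since $S_{V'}v=S_{V'}Qv=S_{V'}\xi=tS_{V'}v+\xi'$, we obtain

$$S_{V'}v=\frac{\xi'}{1-t},\qquad\mu:=\|S_{V'}v\|^2=\frac{1+t}{1-t}.$$

Let $k=d-\dim V'\ge d/2$. The direction of $\xi'$ is uniform in $(V')^\perp$ and independent of $t$, and $(1+t)/2$ has the distribution $\mathrm{Beta}(k/2,k/2)$. Hence

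$$\mathbb E\mu=\frac k{k-2},\qquad\mathbb E\mu^2=\frac{k(k+2)}{(k-2)(k-4)}. \tag{9}$$

Now consider a whole batch. Both $V'$ and $a=S_Vx$ are determined by the past. The cases $V'=V$ and $a=0$ are trivial, and otherwise we scale so that $\|a\|=1$. Since $a\perp V$, we can write

$$a=\alpha v+a',\qquad v\in V'\cap V^\perp,\quad\|v\|=1,\quad a'\perp V'.$$

Reveal $Q$ first on $V''=V'\cap v^\perp$, and then on $v$. We have $S_{V'}x=a'+\alpha S_{V'}v$, and the law of $S_{V'}v$ is the one just computed, whatever was revealed on $V''$. Thus

$$|x|_{V'}^2=1-\alpha^2+\alpha^2\mu+2\alpha\langle a',S_{V'}v\rangle .$$

Given $t$, the last term has mean zero and variance $4\alpha^2(1-\alpha^2)\mu/k\le\mu/k$. The first inequality in (8) follows from $\mathbb E\mu\ge1$. Convexity of the square and (9) give

$$\mathbb E|x|_{V'}^4\le\mathbb E\mu^2+\frac1{k-2}=1+\frac{9k-12}{(k-2)(k-4)}\le1+\frac{10}k,$$

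where the last step uses $k\ge50$. □

**Lemma 5** *Let $d\ge1600s$, and let $V$ be the subspace explored after $s\ge1$ batches with at most $d/2$ products in total. With probability at least $0.8$,*

$$\|e_1-(I-Q)y\|\ge\frac1{42\sqrt s}\qquad\text{for all }y\in V .$$

*Proof.* Initially the seminorm is the Euclidean norm. By Lemma 4, every fixed unit vector $x$ satisfies

$$\mathbb E\big(|x|_V^2-1\big)^2\le(1+20/d)^s-1\le40s/d. \tag{10}$$

Let $H=S_V^TS_V$. Then $H_{11}=|e_1|_V^2$. For $i\ne1$ we have $H_{i1}=\frac12(|x_+|_V^2-|x_-|_V^2)$ with $x_\pm=(e_1\pm e_i)/\sqrt2$. By (10), each coordinate of $He_1-e_1$ has second moment at most $40s/d$. Hence $\mathbb E\|He_1-e_1\|^2\le40s$.

By Markov's inequality, each of the events $H_{11}<1/2$ and $\|He_1-e_1\|>20\sqrt s$ has probability at most $0.1$. The vector $He_1$ is orthogonal to $(I-Q)V$. Outside the two events, every $y\in V$ therefore satisfies

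$$\tfrac12\le\langle He_1,\,e_1-(I-Q)y\rangle\le21\sqrt s\,\|e_1-(I-Q)y\|.\qquad\square$$

We now damp $Q$, so that the system has a short solution but remains hard.

**Lemma 6** *Let $s\ge1$ be an integer, $M=3\cdot10^5s$, $z=1-1/M$, $d\ge2M$ and $y^*=(I-zQ)^{-1}e_1$. Let an algorithm output $y$ after at most $s-1$ batches and at most $d/2-1$ products. With probability at least $0.7$,*

$$\|y^*\|^2\le40M\qquad\text{and}\qquad\|e_1-(I-zQ)y\|\ge\frac1{168\sqrt s}. \tag{11}$$

*Proof.* For $1\le j\le d/2$ it is known that $\mathbb E\operatorname{tr}Q^j=(1+(-1)^j)/2$; see [5]. By conjugation invariance, $\mathbb E\langle e_1,Q^je_1\rangle\in\{0,1/d\}$ for these $j$. Hence

$$\mathbb E\Big\|\sum_{j=0}^{M-1}z^jQ^je_1\Big\|^2\le M+\frac{M^2}d\le\frac{3M}2 .$$

Since $y^*=(I-z^MQ^M)^{-1}\sum_{j<M}z^jQ^je_1$ and $z^M\le0.37$, we get $\mathbb E\|y^*\|^2\le4M$. So the first inequality in (11) holds with probability at least $0.9$.

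Append the product $Qy$, so that $y\in V$. With probability at least $0.7$, both this first inequality and the conclusion of Lemma 5 hold. Let $\varrho=\|e_1-(I-zQ)y\|$. As $\|(I-zQ)^{-1}\|\le M$, we have $\|y\|\le\|y^*\|+M\varrho$. Therefore

$$\frac1{42\sqrt s}\le\|e_1-(I-Q)y\|\le\varrho+\frac{\|y\|}M\le2\varrho+\sqrt{\frac{40}M}\le2\varrho+\frac1{84\sqrt s}.\qquad\square$$

To turn a residual into an $\ell_1$-excess we use Kashin's theorem [10]. It provides an absolute constant $c_0>0$ and, whenever $n_2\ge2d$, a matrix $K\in\mathbb R^{n_2\times d}$ with orthonormal columns such that

$$\|w\|_1\ge c_0\sqrt{n_2}\,\|w\|\qquad\text{for all }w\in\mathcal R(K). \tag{12}$$

**Theorem 3** *There is an absolute constant $c>0$ with the following property. Let $n$ be even and $1\le r\le q\le cn$. For every randomized $(r,q)$-rule there is a problem of the form (6) on which, with probability at least $0.7$,*

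$$\varepsilon\ge c\,\frac{\sqrt n}{r\sqrt q}.$$

*Proof.* Put $s=6r$ and $d=4\cdot10^6q$, and take $M$ and $z$ from Lemma 6. Then $d\ge2M$. For small $c$ we have $n\ge8d$. Put $n_1=d$ and $n_2=n/2-2d$, so that $n_2\ge\max\{2d,n/4\}$.

With $\gamma=\sqrt{2+2z^2}$, define

$$B=\gamma^{-1}\big[\,I-zQ\quad(zI+Q)K^T\,\big].$$

Its rows are orthonormal, because

$$(I-zQ)(I-zQ)^T+(zI+Q)(zI+Q)^T=\gamma^2I .$$

Its row space lies in $\mathbb R^d\times\mathcal R(K)$, so $\Pi=B^TB+\operatorname{diag}(0,I-KK^T)$ is an orthogonal projector. For $u=\gamma^{-1}B^Te_1$, system (7) becomes

$$(I-zQ)y+(zI+Q)K^Tw=e_1,\qquad w\in\mathcal R(K). \tag{13}$$

Apply Lemma 1 with $L=\sqrt{80dM}$, and fix the seed of the rule. Computing $u$ takes one product with $Q^T$. A product with $\Pi$ takes one product with $Q$ followed by one with $Q^T$. The simulation therefore produces a solution $(y,w)$ of (13) within $2r+3\le s-1$ batches and $4q+5\le d/2-1$ products. So (11) holds with probability at least $0.7$ over $Q$.

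On this event, $(y^*,0)$ solves (13) and $\sqrt2\|y^*\|_1\le\sqrt{2d}\,\|y^*\|\le L$. Moreover, (13) gives $2\|w\|\ge\|e_1-(I-zQ)y\|$. By Lemma 1, (11) and (12),

$$\varepsilon\ge\frac{c_0\sqrt{n_2}}{336\sqrt s\,\sqrt{80dM}}\ge c\,\frac{\sqrt n}{r\sqrt q}.$$

This holds for every seed. By Fubini's theorem, there is a $Q$ for which the bound holds with probability at least $0.7$ over the seed. □

Lemma 6 also has a consequence for ordinary linear systems.

**Corollary 1** *There is an absolute constant $c>0$ with the following property. Let $1/c\le\kappa\le d$. Suppose that a randomized algorithm uses at most $cd$ products with a $d\times d$ matrix and its transpose, in at most $c\kappa$ rounds. Then for some matrix $B$ of condition number at most $\kappa$, its output $y$ satisfies $\|y-B^{-1}e_1\|\ge c\|B^{-1}e_1\|$ with probability at least $0.7$.*

*Proof.* Let $s$ be the largest even integer with $2M\le\kappa$, and take $B=I-zQ$. Its condition number is at most $2M$. For small $c$ the algorithm uses at most $s/2$ batches.

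Put $y_0=y$ and $y_{j+1}=e_1+zQy_j$, and let $\bar y$ be the mean of $y_0,\dots,y_{s/2-1}$. Then

$$B\bar y-e_1=\tfrac2s\big(I-(zQ)^{s/2}\big)(y-y^*).$$

Lemma 6 applies to $\bar y$ and gives $\|y-y^*\|\ge\sqrt s/672\ge c\|y^*\|$ with probability at least $0.7$. We conclude by Fubini's theorem as before. □

**Remark 1** The two-sided lower bounds in [4, 20] contain an additional logarithm of the accuracy, but they need a dimension at least quadratic in the number of products. The argument in [3] works in linear dimension, but bounds only the total number of products. Corollary 1 bounds the rounds even when the algorithm may ask a fixed fraction of the $d$ products that would reveal the whole matrix.

## 5 Restarted Cimmino Extended algorithms

The rules in this section use only runs of CE with the given right-hand side. Let $x^*$ solve (2), put $P=P_{\mathcal R(A^T)}$, and for $\lambda,\rho>0$ define

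$$f(x)=\tfrac12\|P(x-x^*)\|^2,\qquad F=f+\lambda\|\cdot\|_1,\qquad X=\{x:\|x\|_1\le\rho\}.$$

By (5), one run gives $\nabla f(x)=x-\mathrm{CE}(x)$ and $f(x)=\frac12\|\nabla f(x)\|^2$. Once $x_{LS}=\mathrm{CE}(0)$ is known, one run also gives a product with $P$. Note that $\|x_{LS}\|\le\nu\le\|x_{LS}\|_1\le\sqrt n\,\|x_{LS}\|$.

We have $\|\mathrm{CE}(y)\|_1\le\|y\|_1+\sqrt{2nf(y)}\le F(y)/\lambda+n\lambda/2$. Hence

$$\lambda=\delta/\sqrt n\ \text{ and }\ F(y)\le\lambda\nu+\delta^2\quad\Longrightarrow\quad\|\mathrm{CE}(y)\|_1\le\nu+\tfrac32\sqrt n\,\delta. \tag{14}$$

Both algorithms use Nesterov's estimate functions [16]. Given $\alpha\ge0$, points $y,z\in X$, and a known orthogonal projector $P'$ onto a subspace of $\mathcal R(P)$, put

$$a=\frac{1+\sqrt{1+4\alpha}}2,\qquad w=\frac{\alpha y+az}{\alpha+a},$$

$$\Lambda(x)=f(w)+\langle\nabla f(w),x-w\rangle+\tfrac12\|P'(x-w)\|^2+\lambda\|x\|_1. \tag{15}$$

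One run determines $\Lambda$. Since $\sqrt{\alpha+a}=a\ge\sqrt\alpha+1/2$, making the replacement $\alpha\leftarrow\alpha+a$ a total of $T$ times gives $\alpha\ge T^2/4$.

**Lemma 7** *The function $\Lambda$ is convex, $\Lambda\le F$, and for all $x$,*

$$(\alpha+a)F\Big(\frac{\alpha y+ax}{\alpha+a}\Big)\le\alpha F(y)+a\Lambda(x)+\tfrac12\|(P-P')(x-z)\|^2 .$$

*Proof.* Convexity is clear from (15), and $F=\Lambda+\frac12\|(P-P')(\cdot-w)\|^2$. Evaluate this identity at $(\alpha y+ax)/(\alpha+a)=w+(x-z)/a$ and multiply by $\alpha+a=a^2$. Then use the convexity of $\Lambda$ and $\Lambda(y)\le F(y)$. □

### 5.1 One run per round

The rate in Lemma 8 and the idea of acquiring the columns that belong to large coordinates are due to Ouyang [17]; see also [12]. We include a proof because we need an $\ell_1$-term in the objective, since $\nu$ is unknown.

Let $T\ge1$ be an integer and $\tau=\rho/T$. Let $h(t)=t^2/2$ for $|t|\le\tau$, and $h(t)=\tau|t|-\tau^2/2$ otherwise. For an index set $J$, call $x$ *large* if $|x_i|\ge\tau$ for some $i\notin J$. All minimizers below are taken over $X$.

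**Algorithm Restarted Cimmino Extended (RCE).** Let $\Phi(x)=\sum_ih(x_i)$, $\alpha=0$, $y=0$ and $J=\emptyset$. Repeat the following until $T$ steps of type (b) with $\theta=1$ have been made.

(a) If $\Phi$ has a large minimizer, take a corresponding index $i\notin J$. Add $i$ to $J$, compute $Pe_i$, and add $\tau|x_i|$ to $\Phi$.

(b) Otherwise take a minimizer $z$ of $\Phi$, and form (15) with $P'$ projecting onto $\operatorname{span}\{Pe_i:i\in J\}$. Let $\theta$ be the least number in $(0,1]$ for which $\Phi+\theta a\Lambda$ has a large minimizer, or $\theta=1$ if there is none. Take a minimizer $x$ of this function with $|x_i|\le\tau$ for all $i\notin J$, and set

$$y\leftarrow\frac{\alpha y+\theta ax}{\alpha+\theta a},\qquad\alpha\leftarrow\alpha+\theta a,\qquad\Phi\leftarrow\Phi+\theta a\Lambda .$$

Step (b) is well defined. By compactness, the parameters in $[0,1]$ that admit a large minimizer form a closed set, and this set does not contain $0$. A limit of minimizers for parameters increasing to $\theta$ supplies $x$.

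**Lemma 8** *Given $x_{LS}$, RCE uses at most $9T$ runs and returns $y$ with $F(y)\le\min_XF+8\rho^2/T^3$.*

*Proof.* We show that throughout the algorithm

$$\alpha F(y)+\tfrac12|J|\tau^2\le\min_X\Phi,\qquad\Phi\le\alpha F+2\tau\|\cdot\|_1. \tag{16}$$

The second inequality holds because $h(t)\le\tau|t|$, each index enters $J$ at most once, and $\Lambda\le F$. The first holds initially.

Put $D_h(t,t')=h(t)-h(t')-h'(t')(t-t')\ge0$. Since $\Phi(x)-\sum_ih(x_i)$ is convex, every minimizer $z$ of $\Phi$ satisfies

$$\Phi(x)\ge\Phi(z)+\sum_iD_h(x_i,z_i)\qquad(x\in X). \tag{17}$$

In step (a) we have $|z_i|\ge\tau$, so $D_h(t,z_i)=h(t)-\tau t\operatorname{sign}z_i+\tau^2/2$. Thus $D_h(t,z_i)+\tau|t|\ge\tau^2/2$, and the minimum of $\Phi$ rises by at least $\tau^2/2$.

In step (b), both $x_i$ and $z_i$ lie in $[-\tau,\tau]$ for $i\notin J$, while $(P-P')e_i=0$ for $i\in J$. Hence the sum in (17) is at least $\frac12\|(P-P')(x-z)\|^2$. Lemma 7 and (16) give

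$$\Phi(x)+a\Lambda(x)\ge(\alpha+a)F\Big(\frac{\alpha y+ax}{\alpha+a}\Big)+\tfrac12|J|\tau^2 .$$

Combine this, with weights $\theta$ and $1-\theta$, with $\Phi(x)\ge\alpha F(y)+\frac12|J|\tau^2$. Convexity of $F$ then gives the first inequality in (16) after the update.

Evaluating (16) at a minimizer of $F$ yields

$$\alpha\big(F(y)-\min_XF\big)+\tfrac12|J|\tau^2\le2\tau\rho .$$

Since $y\in X$, this implies $|J|\le4T$. Each step with $\theta<1$ is followed by a step (a), so there are at most $4T+4T+T$ steps. At the end $\alpha\ge T^2/4$, which gives the error bound. □

**Theorem 4** *For every $r\ge1$ there is a deterministic $(r,r)$-rule with $\varepsilon\le C\sqrt n/r^{3/2}$ for every problem satisfying the assumptions of Section 2.*

*Proof.* For $r<20$ take $x^0=0$, whose excess is at most $\sqrt n$. Otherwise let $l$ be the largest integer with $20\cdot2^l\le r$. Compute $x_{LS}$ and put $\rho_0=\|x_{LS}\|\le\nu$.

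At stage $j=0,\dots,l$, apply RCE with $\rho=\rho_j$, $T=2^j$ and $\lambda=\delta/\sqrt n$, where $\delta^2=8\rho^2/T^3$. Then compute $x_j=\mathrm{CE}(y)$. Put $E_j=5\sqrt n\,\rho_j2^{-3j/2}$. Since $F(x^*)=\lambda\nu$, Lemma 8 and (14) show that

$$\nu\le\rho_j\quad\Longrightarrow\quad\|x_j\|_1\le\nu+E_j. \tag{18}$$

Say that the stage *passes* if $\|x_j\|_1\le\rho_j+E_j$. In that case put $\rho_{j+1}=\rho_j$; otherwise put $\rho_{j+1}=4\rho_j$. Output the vector of least $\ell_1$-norm among $x_{LS},x_0,\dots,x_l$, which is a fixed point of CE. The number of runs is at most $1+10(2^{l+1}-1)\le r$.

By (18), a failed stage has $\rho_j<\nu$. Hence $\rho_j\le4\nu$ for all $j$. A passed stage has $\|x_j\|_1\le\nu+E_j$: this follows from (18) if $\nu\le\rho_j$, and from the test otherwise.

Moreover, $E_{j+1}\ge E_j$ after a failure and $E_{j+1}\ge E_j/3$ after a pass. So the last passed stage has $E_j\le3E_l$. If no stage passes, then $\|x_{LS}\|_1\le E_0\le E_l$. In both cases $\varepsilon\le60\sqrt n\,2^{-3l/2}$, and $2^l>r/40$. □

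### 5.2 Many runs per round

We now spend half of the queries on a Gaussian sketch, in the spirit of [19], and put the sketched residual into the initial estimate function. There it supplies curvature, and it costs nothing in the error bound because it vanishes at $x^*$.

Let $G\in\mathbb R^{k\times n}$ have independent standard normal entries. The matrix deviation inequality [21, Theorem 9.1.1] states that for every bounded $\mathcal T\subset\mathbb R^n$,

$$\mathbb E\sup_{v\in\mathcal T}\big|\|Gv\|-\sqrt k\,\|v\|\big|\le C\,\mathbb E\sup_{v\in\mathcal T}|\langle g,v\rangle|,$$

where $g$ is a standard normal vector. Let $\mathcal T$ be the image under $P$ of the unit $\ell_1$-ball. Since $\|Pe_i\|\le1$, the last expectation is at most $\sqrt{2\ln(2n)}$. By Markov's inequality and homogeneity, with probability at least $0.9$,

$$\|Px\|\le\frac{\|GPx\|}{\sqrt k}+\eta\|x\|_1\quad\text{for all }x,\qquad\eta:=C\sqrt{\frac{\ln n}k}. \tag{19}$$

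One round of $k+1$ runs gives $x_{LS}$ and $GP$. With $p=1+1/\ln n$, it therefore determines

$$\psi(x)=\frac1k\|GPx-Gx_{LS}\|^2+9\eta^2(\ln n)\|x\|_p^2 .$$

**Algorithm Sketched Cimmino Extended (SCE).** Let $\Phi=\psi$ and $\alpha=0$, and let $y=z$ minimize $\psi$ over $X$. Repeat $T$ times: form (15) with $P'=0$, let $x$ minimize $\Phi+a\Lambda$ over $X$, and set

$$y\leftarrow\frac{\alpha y+ax}{\alpha+a},\qquad z\leftarrow x,\qquad\alpha\leftarrow\alpha+a,\qquad\Phi\leftarrow\Phi+a\Lambda .$$

**Lemma 9** *If $n\ge3$, $\nu\le\rho$ and (19) holds, then SCE returns $y$ with $F(y)\le\lambda\nu+36\eta^2\rho^2(\ln n)/T^2$.*

*Proof.* For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$; see [1]. Our choice of $p$ gives $\|v\|_1\le3\|v\|_p$. Hence, by (19),

$$\psi(x+v)-\psi(x)-\langle\nabla\psi(x),v\rangle\ge\frac1k\|GPv\|^2+\eta^2\|v\|_1^2\ge\tfrac12\|Pv\|^2 .$$

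As $\Phi-\psi$ is convex and $z$ minimizes $\Phi$, we have $\Phi(x)\ge\Phi(z)+\frac12\|P(x-z)\|^2$ on $X$. By Lemma 7 and induction,

$$\alpha F(y)\le\min_X\Phi\qquad\text{and}\qquad\Phi\le\psi+\alpha F .$$

Evaluate these at $x^*\in X$. Since $Px^*=x_{LS}$, we have $\psi(x^*)\le9\eta^2\rho^2\ln n$. The claim follows from $F(x^*)=\lambda\nu$ and $\alpha\ge T^2/4$. □

**Theorem 5** *Let $n\ge16$ and $1\le r\le q$. There is a randomized $(r,q)$-rule such that, for every problem satisfying the assumptions of Section 2, with probability at least $0.9$,*

$$\varepsilon\le C\,\frac{\sqrt n\,\ln n}{r\sqrt q}.$$

*Proof.* If $q\le r\ln^2n$, Theorem 4 gives the claim. Otherwise use the first round for the sketch, with $k=\lfloor q/2\rfloor$, and assume (19).

If $r\le2$, let $x^0$ minimize $\|x\|_1$ subject to $GPx=Gx_{LS}$. Then $\|x^0\|_1\le\nu$, and (19) gives $\|P(x^0-x^*)\|\le2\eta\nu$. Hence $\varepsilon\le2\eta\sqrt n$, which suffices.

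If $r\ge3$, put $T=r-2\ge r/3$. Execute SCE in parallel for all radii

$$\rho=4^j\|x_{LS}\|,\qquad0\le j\le\lceil\log_4\sqrt n\,\rceil,$$

each with $\delta=6\eta\rho\sqrt{\ln n}/T$ and $\lambda=\delta/\sqrt n$. In the last round compute $\mathrm{CE}(y)$ for every copy, and output the result of least $\ell_1$-norm.

There are at most $\frac12\ln^2n\le q/(2r)$ copies, so at most $q$ queries are used in total. One of the radii satisfies $\nu\le\rho\le4\nu$. For this radius, Lemma 9 and (14) give

$$\varepsilon\le\frac{36\,\eta\sqrt{n\ln n}}T\le C\,\frac{\sqrt n\,\ln n}{r\sqrt q}.\qquad\square$$

**Remark 2** Theorems 4 and 5 count only accesses to $A$. Between the runs, both algorithms solve explicitly known convex problems, and RCE also searches for $\theta$. We make no claim about their arithmetic cost or storage.

## 6 Conclusions

We determined how well a starting point can steer the Cimmino Extended algorithm towards a minimal $\ell_1$-norm solution after $q\le cn$ products or complete runs in $r$ rounds. For deterministic rules the worst-case excess has order $\sqrt n/r^{3/2}$, regardless of $q$. For randomized rules it has order $\sqrt n/(r\sqrt q)$, up to a factor $\ln n$. In particular, a starting point that always yields the exact minimizer, as asked for in [18], requires a number of queries linear in $n$, even for perfectly conditioned matrices.

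The logarithmic gap in (4) remains open. Our examples are also not tomographic matrices, so the lower bounds leave room for rules that exploit sparsity or a particular scanning geometry.
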